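# Gaussian approximation of reduced empirical and quantile processes under a Lee–Yang condition, with optimal exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $n$ possibly dependent rv's with continuous df's be reduced to $[0,1]$ by their average df. Suppose that their Laplace functional has no zero in a complex ball of fixed radius. Then the reduced empirical process can be coupled with a normal process of the same covariance, with uniform error $O_p(n^{-1/3}\log^4n)$. For the quantile process the error is $O_p(n^{-1/4}\log n)$. If in addition small exponential tilts increase variances by at most a bounded factor, the first error is $O_p(n^{-1/2}\log^5n)$. None of the three powers of $n$ can be improved. Both conditions hold for all independent arrays, and for classes of negatively and of positively dependent ones.

## 1. Notation and results

Let $n\ge3$, and let $\alpha_1,\dots,\alpha_n$ be real rv's with continuous df's $F_1,\dots,F_n$. No independence is assumed. When they form a row of an array we suppress the row index. Put $\bar F=n^{-1}\sum F_i$ and $\beta_i=\bar F(\alpha_i)$. The empirical df $\mathbb G_n$ of the $\beta_i$ satisfies $E\mathbb G_n(t)=t$. The reduced empirical and quantile processes are
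$$X_n(t)=n^{1/2}[\mathbb G_n(t)-t],\qquad Y_n(t)=n^{1/2}[\mathbb G_n^{-1}(t)-t],\qquad 0\le t\le1,$$
where $\mathbb G_n^{-1}(t)=\inf\{x\in[0,1]:\mathbb G_n(x)\ge t\}$. Write $K_n$ for the covariance function of $X_n$, $\rho$ for the uniform distance, and $\Rightarrow$ for weak convergence with respect to $\rho$.

Shorack (1973) proved that for every row independent array $X_n$ is relatively compact, has only normal limits, and converges exactly when $K_n$ does. We replace independence by an analytic condition and find the rate of approximation.

For a complex step function $f$ on $[0,1]$ let $\|f\|=\sup|f|$ and $N(f)=\sum_if(\beta_i)$. For real $f$, let $\operatorname{Var}_f$ denote variance under the probability with density proportional to $e^{N(f)}$. Our conditions involve constants $0<\delta\le1$ and $\kappa\ge1$.

**(LY)** $Ee^{N(f)}\ne0$ for all complex step functions with $\|f\|\le\delta$.

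**(V)** $\operatorname{Var}_fN(g)\le\kappa\,[\operatorname{Var}N(g)+\|g\|^2]$ for all real step functions $f,g$ with $\|f\|\le\delta$.

Neither condition requires $K_n$ to be nondegenerate.

**Theorem 1.** *Assume (LY). The $\alpha_i$ can be defined on one probability space with a mean zero normal process $Z_n$, having continuous paths and covariance $K_n$, so that*
$$P\{\rho(X_n,Z_n)>Cr_n\}\le n^{-2}.\tag{1.1}$$

(i) *One may take $r_n=n^{-1/3}\log^4n$, with $C$ depending only on $\delta$.*

(ii) *If (V) also holds, one may take $r_n=n^{-1/2}\log^5n$, with $C$ depending only on $\delta$ and $\kappa$.*

**Theorem 2.** *Let all rows of an array satisfy (LY) with the same $\delta$.*

(i) *In the construction of Theorem 1, $\rho(Y_n,-Z_n)=O_p(n^{-1/4}\log n)$.*

(ii) *Every subsequence has a further subsequence along which $(X_n,Y_n)\Rightarrow(X,-X)$, with $X$ a continuous mean zero normal process. Convergence of the whole sequence, convergence of the finite dimensional laws of $X_n$, and pointwise convergence of $K_n$ are equivalent.*

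The exponent $1/2$ in Theorem 1(ii) is best possible, since $X_n$ has jumps of size at least $n^{-1/2}$. The other two exponents are also best possible, even if the approximating covariance may be chosen freely.

**Theorem 3.** *Let $Z_n'$ denote arbitrary mean zero normal processes, coupled with the array in any way.*

(i) *There is an array, indexed by $n=2d^3$, $d\ge2$, which satisfies (LY) with an absolute $\delta$ and for which $n^{1/3}\rho(X_n,Z_n')\to_p0$ is impossible.*

(ii) *There is a row independent array, indexed by the multiples of $4$, for which $n^{1/4}\rho(Y_n,Z_n')\to_p0$ is impossible.*

**Proposition 1.** (a) *Independent rv's satisfy (LY) and (V) with $\delta=1$, $\kappa=e^2$.*

(b) *So do strongly Rayleigh samples. These are the samples for which, for each finite partition of $[0,1]$ into intervals, the generating polynomial of the cell counts of the $\beta_i$ is nonzero when all its variables have positive imaginary part.*

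(c) *Let signs $\varepsilon_i$ have law proportional to $\exp(\sum_{i<j}c_{ij}\varepsilon_i\varepsilon_j+\sum h_i\varepsilon_i)$, with $c_{ij}=c_{ji}\ge0$ and $h_i\ge h>0$. Given the signs, let the $\alpha_i$ be independent, with the law of $\alpha_i$ depending only on $(i,\varepsilon_i)$. Then (LY) holds with $\delta=\delta(h)$. If also $h_i+\sum_jc_{ij}\le M$ for all $i$, then (V) holds with $\kappa=\kappa(h,M)$.*

(d) *If the $\alpha_i$ have a dependency graph of maximal degree $D$, then (LY) holds with $\delta=\delta(D)$.*

**Remark 1.** Neuhaus (1975) extended Shorack's theorem to independent vectors. For i.i.d. rv's the sharp rate $n^{-1/2}\log n$ is due to Komlós, Major and Tusnády (1975), and for the quantile process to Csörgő and Révész (1978). Theorem 3(ii) shows that the latter rate fails without identical distributions. Rates for independent, non-identically distributed observations appear in Le Cam (1988) and in Cattaneo, Masini and Underwood (2026). The Gaussian rate in the second paper is $n^{-1/(6+2u)}$, up to logarithms, for VC-type classes with covering exponent $u$. We do not claim that our powers of $\log n$ are optimal.

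Central limit theorems for one statistic, or a fixed number, have been derived from zero-free regions by Lebowitz, Pittel, Ruelle and Speer (2016), Ghosh, Liggett and Pemantle (2016), Michelen and Sahasrabudhe (2019), and Dinh, Ghosh, Tran and Tran (2021). The closest coupling theorem known to us is that of Zaitsev (1986). It assumes bounds on an analytic log-Laplace transform and loses a power of the dimension.

**Remark 2.** The reflection argument in Lemma 1(a) is that of Michelen and Sahasrabudhe; see also Eremenko and Fryntov (2021). Transport along a Gaussian interpolation is used by Ledoux, Nourdin and Peccati (2015) and Bonis (2020). Ruan (2026) controls all eigencoordinates of an independent sum by one coupling. The halving in Lemma 4 is modelled on the partial colouring method of Beck (1981). The new steps are the use of Lemma 2 to sum the cumulant series in high dimension, and the estimates of Lemma 4.

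## 2. Proofs

Put $\ell=\log n$. Constants $C,c$ depend only on $\delta$, and on $\kappa$ when (V) is used. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm, and $\|\cdot\|_{HS}$ for the Euclidean norm of the coefficients of a multilinear form. The product $\langle x,y\rangle=\sum x_jy_j$ is bilinear. Four standard results will be used.

*Polarization.* On a normed space, the norm of a symmetric $k$-linear form is at most $e^k$ times the norm of its restriction to the diagonal.

*Hypercontractivity* (Janson (1997), Theorem 5.10). If $U$ lies in the Wiener chaos of order $r$ and $p\ge2$, then $\|U\|_p\le p^{r/2}\|U\|_2$.

*Superposition* (Ambrosio, Gigli and Savaré (2008), Theorem 8.2.1). Let $\mu_s$ be a weakly continuous curve of laws on $\mathbb R^m$ with $\frac d{ds}\int F\,d\mu_s=\int\langle\nabla F,v_s\rangle\,d\mu_s$ for $F\in C_c^\infty$, where $v$ is Borel and $\iint|v_s|^2d\mu_s\,ds<\infty$. Then there is a random absolutely continuous path $\omega$ with $\omega_s\sim\mu_s$ and $\dot\omega_s=v_s(\omega_s)$ a.e.

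*Polymer criterion* (Kotecký and Preiss (1986)). Give complex weights $w(A)$ to the nonempty subsets of a finite set. Suppose $\sum_{A\ni x}|w(A)|e^{|A|}\le1$ for each point $x$. Then the sum of $\prod w(A)$ over all families of disjoint subsets is nonzero.

Assume (LY) until the end of the proof of Theorem 2. For $\|f\|<\delta$ expand
$$\Lambda(f)=\log Ee^{N(f)-EN(f)}=\sum_{k\ge2}T_k(f,\dots,f),$$
where $k!\,T_k(f_1,\dots,f_k)$ is the joint cumulant of the $N(f_i)$. Since $\operatorname{Re}\Lambda\le2n$, Carathéodory's coefficient inequality gives
$$|T_k(f,\dots,f)|\le4n(\|f\|/\delta)^k.\tag{2.1}$$
On real step functions define the norm $\sigma(f)=[\operatorname{Var}N(f)+\|f\|^2]^{1/2}$.

**Lemma 1.** *Let $k\ge3$ and let $f_1,\dots,f_k$ be real.*

(a) *If $\sigma(f_i)\le A$ and $\|f_i\|\le B$ for all $i$, then $|T_k(f_1,\dots,f_k)|\le A^2(C\ell B)^{k-2}$.*

(b) *Under (V), $|T_k(f_1,\dots,f_k)|\le\sigma(f_1)\sigma(f_2)\prod_{i\ge3}(C\ell\|f_i\|)$.*

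**Proof.** Fix a real $f$ with $\|f\|=\delta/2$.

(a) Let $h(z)=\Lambda(zf)$ and $u(x,y)=\operatorname{Re}h(x+iy)$. Then $u(x,y)\le u(x,0)$, and by (2.1) we have $|h'|\le M=Cn$ for $|z|\le3/2$. For $0<a\le1/2$ consider, on the rectangle $|x|\le1$, $0\le y\le a$, the harmonic function
$$u(x,y)-u(x,2a-y)+2Ma\cos\frac{\pi y}{2a}\cdot\frac{\cosh(\pi x/2a)}{\cosh(\pi/2a)}.$$
It vanishes on the top edge and is nonnegative on the bottom edge. It is nonnegative on the sides because $\cos(\pi y/2a)\ge1-y/a$. Hence it is nonnegative throughout. Divide by $a-y$ and let $y\uparrow a$ to obtain
$$\operatorname{Im}h'(x+ia)\ge-\pi Me^{-\pi/4a},\qquad|x|\le1/2.$$
The right side is at least $-a$ when $a\le r=c/\ell$.

Thus $h'(z)+z=\sum_{j\ge1}b_jz^j$ has real coefficients and nonnegative imaginary part on the upper half of the circle $|z|=r$. That imaginary part has sine coefficients $b_jr^j$. Since $|\sin j\theta|\le j\sin\theta$ on $[0,\pi]$, we get $|b_j|r^j\le jb_1r$. Here $b_1=\operatorname{Var}N(f)+1\le C\sigma(f)^2$ and $b_{k-1}=kT_k(f,\dots,f)$. By homogeneity,
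$$|T_k(g,\dots,g)|\le\sigma(g)^2(C\ell\|g\|)^{k-2}$$
for all real $g$. Now polarize with the norm $\max(\sigma(g)/A,\|g\|/B)$.

(b) For real $g$ let
$$h(z)=D^2\Lambda(zf)[g,g]=\sum_{k\ge2}k(k-1)T_k(g,g,f,\dots,f)z^{k-2}.$$
By (2.1) and Cauchy's estimate, $|h|\le Cn\sigma(g)^2$ on the unit disc. For $z\in[-1,1]$ we have $0\le h(z)=\operatorname{Var}_{zf}N(g)\le\kappa\sigma(g)^2$. In either half disc, the arc has harmonic measure at most $C|z|$ as seen from $z$. The two constants theorem therefore gives $|h|\le C\sigma(g)^2$ for $|z|\le1/(2\ell)$. Apply Cauchy's estimate on this disc, and polarize first in $g$ and then in $f$. □

Let $I$ be an interval and $v=\operatorname{Var}N(1_I)$. As $N(1_I)\ge0$, we have $\Lambda(-z1_I)\le zn|I|$ for $0<z<\delta$. Taking $z=\delta|I|^{1/2}/2$ and using (2.1) for $k\ge3$ gives $v\le Cn|I|^{1/2}$. For $z=c/\ell$, Lemma 1(a) bounds the sum of the terms with $k\ge3$ by $(v+1)z^2/4$, which gives $v\le1+C\ell n|I|$. So
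$$E[X_n(t)-X_n(s)]^2\le\min\{C|t-s|^{1/2},\ n^{-1}+C\ell|t-s|\}.\tag{2.2}$$

The next lemma provides a noise under which differentiation acts as multiplication by a bounded rv.

**Lemma 2.** *For each integer $p\ge2$ and each $\eta>0$ there are a symmetric real rv $W$ and a complex rv $\Theta$ with $\|W\|_p\le Cp/\eta$, $|\Theta|=\eta$, and*
$$E[\Theta^je^{itW}]=(it)^jEe^{itW},\qquad j\ge0,\ t\in\mathbb R.$$
*In particular $Ee^{itW}=0$ for $|t|>\eta$.*

**Proof.** The function
$$w_0(x)=\int_{-1}^1(1-|t|)^2e^{itx}dt=4(x-\sin x)/x^3$$
lies between two positive multiples of $(1+x^2)^{-1}$. Differentiating under the integral and integrating by parts twice gives $|w_0^{(j)}|\le C(1+j)^2/(1+x^2)$. Hence $|w_0^{(j)}|\le A^jw_0$ for an absolute constant $A$, and Leibniz's rule gives $|(w_0^p)^{(j)}|\le(Ap)^jw_0^p$.

A rv with density proportional to $w_0^p$ has $L^p$ norm at most $C$. Let $W$ be $3Ap/\eta$ times such a rv. Its density $w$ satisfies $|w^{(j)}|\le(\eta/3)^jw$. Given $W=x$, let $\Theta=\eta e^{i\theta}$, where $\theta$ has on $[0,2\pi]$ the density
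$$\frac1{2\pi}\Big[1+2\sum_{j\ge1}(-\eta)^{-j}\frac{w^{(j)}(x)}{w(x)}\cos j\theta\Big].$$
This is nonnegative since $2\sum3^{-j}=1$. Then $E[\Theta^j\mid W=x]=(-1)^jw^{(j)}(x)/w(x)$, and integration by parts gives the identity. The last assertion follows on letting $j\to\infty$. □

We now introduce coordinates. Choose $q$ with $n^2\le2^q<2n^2$, and put $p=2q$ and $m=2^q-1$. Let $h_1,\dots,h_m$ be the Haar functions of the first $q$ levels, with values $\pm1$ on their supports. Put $\xi=(N(h_j))_{j\le m}$, a mean zero vector, and $\Sigma=\operatorname{Cov}\xi$.

Identify $x\in\mathbb C^m$ with $f_x=\sum x_jh_j$, so that $\Lambda$ and $T_k$ act on vectors. Each of the $2^q$ values of $f_x$ is a signed sum of $q$ coordinates of $x$. Thus
$$\|f_x\|\le q^{1/2}|x|,\qquad\|f_x\|\le q\max_j|x_j|.$$
Applying (2.1) with $k=2$ to a randomly signed sum of the Haar functions of each level gives
$$\operatorname{tr}\Sigma\le Cn\ell.\tag{2.3}$$

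Fix $b\ge q^{1/2}$ and let $\Gamma_s=s\Sigma+b^2I$. Call a number $a_k$ *admissible* if for each $s\in(0,1]$ there is a real $k$-linear form $S$, not necessarily symmetric, which agrees with $T_k$ on the diagonal and satisfies
$$\|S(u,\Gamma_s^{-1/2}\cdot,\dots,\Gamma_s^{-1/2}\cdot)\|_{HS}\le a_k|u|/s,\qquad u\in\mathbb R^m.\tag{2.4}$$

**Lemma 3.** *If $a_3,\dots,a_p$ are admissible, then $\xi$ can be coupled with $\zeta\sim N(0,\Sigma)$ so that, for all $u\in\mathbb R^m$,*
$$\|\langle u,\xi-\zeta\rangle\|_p\le C|u|\Big[\ell^{5/2}+\ell^{1/2}b+\ell\sum_{k=3}^p(9p)^{k-2}a_k\Big].\tag{2.5}$$

**Proof.** Take $\eta=\delta/(e^2q)$. Let $W,\Theta$ now be vectors formed from $m$ independent copies of the pair in Lemma 2. Let $\gamma$ be a standard normal vector, with $\xi$, $\gamma$ and $(W,\Theta)$ independent. Put
$$\xi_s=(1-s)^{1/2}\xi+\Gamma_s^{1/2}\gamma+W,\qquad n^{-1}\le s\le1.$$
Its characteristic function $\varphi_s(t)$ vanishes off the cube $\max|t_j|\le\eta$. On that cube the series for $\Lambda$ converges, and its quadratic term cancels the dependence of $\Gamma_s$ on $s$. Hence
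$$\partial_s\varphi_s(t)=\sum_{k\ge3}c_k(s)\,T_k(it,\dots,it)\,\varphi_s(t),\qquad c_k(s)=-\tfrac k2(1-s)^{k/2-1}.$$
We construct random vectors $V_{s,k}$ such that
$$E[\langle it,V_{s,k}\rangle e^{i\langle t,\xi_s\rangle}]=T_k(it,\dots,it)\,\varphi_s(t).\tag{2.6}$$

For $k\le p$ and $s\in[2^{-j},2^{1-j})$, use the form $S$ that belongs to $2^{-j}$. The matrices $\Gamma_s$ commute and increase, so (2.4) holds at $s$ with $2a_k$. Using Wick products, define
$$\langle u,V_{s,k}\rangle=\sum_{j_2,\dots,j_k}S(u,\Gamma_s^{-1/2}e_{j_2},\dots,\Gamma_s^{-1/2}e_{j_k}):\!\gamma_{j_2}\cdots\gamma_{j_k}\!:.$$
Gaussian integration by parts gives (2.6). By hypercontractivity,
$$|c_k(s)|\,\|\langle u,V_{s,k}\rangle\|_p\le k(pk)^{(k-1)/2}a_k|u|/s\le(9p)^{k-2}a_k|u|/s.$$

For $k>p$ define $\langle u,V_{s,k}\rangle=T_k(u,\Theta,\dots,\Theta)$. Lemma 2, applied to each monomial, gives (2.6). Since $\|f_\Theta\|\le\delta/e^2$, polarization of (2.1) gives
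$$\sum_{k>p}k|\langle u,V_{s,k}\rangle|\le Cnq^{1/2}|u|\sum_{k>p}ke^{-k}\le C|u|.$$

Let $V_s=\operatorname{Re}\sum_kc_k(s)V_{s,k}$. Fourier inversion shows that $\frac d{ds}EF(\xi_s)=E\langle\nabla F(\xi_s),V_s\rangle$ for real $F\in C_c^\infty$. Apply superposition with $v_s(y)=E[V_s\mid\xi_s=y]$. By the inequalities of Minkowski and Jensen, the resulting path satisfies
$$\|\langle u,\omega_1-\omega_{1/n}\rangle\|_p\le\int_{1/n}^1\|\langle u,V_s\rangle\|_p\,ds\le|u|\Big[C+\ell\sum_{k=3}^p(9p)^{k-2}a_k\Big].$$

It remains to treat the endpoints. Symmetry and Khintchine's inequality give $\|\langle u,W\rangle\|_p\le C\ell^{5/2}|u|$. Also $|\langle u,\xi\rangle|\le nq^{1/2}|u|$, and $\Gamma_{1/n}\le Cb^2I$ by (2.3). Therefore
$$\|\langle u,\xi_{1/n}-\xi\rangle\|_p\le C(\ell^{5/2}+\ell^{1/2}b)|u|.$$
The same bound holds for $\xi_1-\zeta$ if we realize $\xi_1$ as $\zeta+b\gamma+W$ with independent summands. Glue the three couplings together. □

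**Lemma 4.** *The following numbers are admissible.*

(a) *Under (V): $a_k=C\ell^{5/2}(C\ell^2/b)^{k-3}$, for $k\ge3$.*

(b) *If $b^2\le n$: $a_k=C\ell n^{1/2}(C\ell^{5/2}/b)^{k-2}$, for $k\ge3$.*

(c) *For any $\lambda\ge2b^2$: $a_3=C\ell^3\lambda^{1/2}/b+C\ell^{5/2}(n/\lambda)^{1/2}$.*

**Proof.** Fix $s$ and $k$, and write $\Gamma=\Gamma_s$. For $y\in\mathbb R^m$ let $\hat y=f_{\Gamma^{-1/2}y}$, and put $T(y_1,\dots,y_k)=sT_k(\hat y_1,\dots,\hat y_k)$. Since $b^2\ge q$,
$$s\,\sigma(\hat y)^2\le|y|^2.\tag{2.7}$$
We need a form $R$ with the same diagonal as $T$ such that $\|R(y,\cdot,\dots,\cdot)\|_{HS}\le a_k|u|$ when $y=\Gamma^{1/2}u$.

Let $P_1,\dots,P_r$ be orthogonal projections onto mutually orthogonal subspaces, and $Q_j=\sum_{i\ge j}P_i$. For a symmetric $k$-linear form $A$, telescoping gives
$$A\big((Q_1y)^k\big)=\sum_j\sum_{i=0}^{k-1}A\big(P_jy,(Q_jy)^i,(Q_{j+1}y)^{k-1-i}\big),$$
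where exponents denote repeated arguments. So $A(Q_1\cdot,\dots,Q_1\cdot)$ has the same diagonal as a form $R$ with
$$\|R(y,\cdot,\dots,\cdot)\|_{HS}\le k\sum_j\|A(P_jy,Q_j\cdot,\dots,Q_j\cdot)\|_{HS}.\tag{2.8}$$

In the *spectral choice*, $P_j$ projects onto the eigenvectors of $\Gamma$ with eigenvalues in $[\lambda_j,2\lambda_j)$, where $\lambda_j=2^{j-1}b^2$. Then $Q_1=I$ and $r\le C\ell$, and
$$|P_j\Gamma^{1/2}u|\le(2\lambda_j)^{1/2}|P_ju|,\qquad\sum_j|P_ju|\le C\ell^{1/2}|u|.\tag{2.9}$$
On the range of this $Q_j$, each of the $2^q$ values of $\hat y$ is a linear functional of norm at most $(q/\lambda_j)^{1/2}$. Suppose $U$ is a random vector in that range, with $EUU^\top\le I$ and coordinates in the chaos of order $\nu$. Bounding a maximum by a sum of $p$th powers and using hypercontractivity, we get
$$(E\|\hat U\|^2)^{1/2}\le2p^{\nu/2}(q/\lambda_j)^{1/2}.\tag{2.10}$$

(a) Make the spectral choice, and let $\gamma_3,\dots,\gamma_k$ be independent standard normal vectors. By Lemma 1(b), (2.7) and (2.10),
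$$\|T(P_jy,Q_j\cdot,\dots,Q_j\cdot)\|_{HS}^2=E\sup_{|x|\le1}T(P_jy,Q_jx,Q_j\gamma_3,\dots,Q_j\gamma_k)^2\le|P_jy|^2(C\ell^4/\lambda_j)^{k-2}.$$
Now use (2.8), (2.9) and $\lambda_j\ge b^2$.

(b) Let $L$ be any subspace, of dimension $d\ge1$. Consider the map that sends $y\in L$ to the $(k-1)$-linear form $T(y,\cdot,\dots,\cdot)$ on $L$. Its singular value decomposition reads $y_i\mapsto\tau_iB_i$, where the $y_i$ are an orthonormal basis of $L$ and the $B_i$ are orthonormal forms. We claim that
$$\sum_i\tau_i\le d\epsilon,\qquad\epsilon=(C\ell^{5/2}/b)^{k-2}.\tag{2.11}$$
Take independent standard normal vectors $\gamma_2,\dots,\gamma_k$ in $L$, and let $U=\sum_iB_i(\gamma_2,\dots,\gamma_k)y_i$. Then $U$ has identity covariance on $L$ and lies in the chaos of order $k-1$, and
$$\sum_i\tau_i=E\,T(U,\gamma_2,\dots,\gamma_k).$$
Put $\mathcal N(y)=d^{-1/2}|y|+b\|\hat y\|/\ell$. Lemma 1(a) and (2.7) give
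$$|T(x_1,\dots,x_k)|\le d\,(C\ell^2/b)^{k-2}\prod_i\mathcal N(x_i).$$
By (2.10) with $j=1$, we have $E\mathcal N(\gamma_i)^2\le C$ and $E\mathcal N(U)^2\le(C\ell)^{k-2}$. The Cauchy–Schwarz inequality and the independence of the $\gamma_i$ now give (2.11).

Thus at least half of the $\tau_i$ are at most $2\epsilon$. Let $P_1$ project onto the span of the corresponding $y_i$. Repeat the construction on the orthogonal complement of that span in $L$, and continue. After at most $q$ steps $L$ is exhausted, and each term in the sum (2.8) is at most $2\epsilon|P_jy|$. Hence $T_L=T(P_L\cdot,\dots,P_L\cdot)$, where $P_L$ projects onto $L$, has the same diagonal as a form $R$ with
$$\|R(y,\cdot,\dots,\cdot)\|_{HS}\le2kq^{1/2}\epsilon\,|P_Ly|.\tag{2.12}$$
Take $L=\mathbb R^m$ and use $|\Gamma^{1/2}u|\le C(n\ell)^{1/2}|u|$.

(c) Let $k=3$ and return to the spectral choice. Let $L$ be the sum of the ranges of the $P_j$ with $\lambda_j<\lambda$. Since $|P_L\Gamma^{1/2}u|\le(2\lambda)^{1/2}|u|$, (2.12) shows that $T_L$ contributes at most $C\ell^3\lambda^{1/2}/b$ to $a_3$.

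Apply (2.8) to the remainder $A=T-T_L$. By (2.3), $d'=\dim L^\perp\le Cn\ell/\lambda$. By Lemma 1(a), (2.7) and (2.9), the bilinear form $T(P_jy,Q_j\cdot,Q_j\cdot)$ has operator norm at most
$$C\ell(q/\lambda_j)^{1/2}|P_jy|\le C\ell^{3/2}|P_ju|.$$
The form $A(P_jy,Q_j\cdot,Q_j\cdot)$ is obtained from it by deleting the $L\times L$ block. Its $HS$ norm is therefore at most $(2d')^{1/2}$ times this bound. Summing over $j$ gives $C\ell^{5/2}(n/\lambda)^{1/2}|u|$. □

**Proof of Theorem 1.** By (2.2) there is a continuous mean zero normal process $Z_n$ with covariance $K_n$. Let $\operatorname{osc}_n$ be its modulus of continuity. Dudley's entropy bound and Gaussian concentration show that $E\rho(Z_n,0)\le C$ and that, with probability at least $1-n^{-2}/2$,
$$\rho(Z_n,0)\le C\ell^{1/2},\qquad\operatorname{osc}_n(n^{-2})\le C(\ell/n)^{1/2}.\tag{2.13}$$
In particular, by enlarging $C$ we may assume that $n$ is large.

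For (ii), use Lemma 4(a) with $b$ a sufficiently large multiple of $\ell^3$. The terms of the sum in (2.5) then decrease geometrically, and the bracket is at most $C\ell^{9/2}$.

For (i), take $b=n^{1/6}\ell^3$. Lemma 4(c) with $\lambda=n^{2/3}\ell^2$ gives $a_3\le Cn^{1/6}\ell^{3/2}$. Lemma 4(b) gives
$$\ell\sum_{k=4}^p(9p)^{k-2}a_k\le C\ell^2n^{1/2}\sum_{k\ge4}(C\ell^{7/2}/b)^{k-2}\le Cn^{1/6}\ell^3.$$
So the bracket in (2.5) is at most $Cn^{1/6}\ell^{7/2}$. In both cases it is at most $C(n/\ell)^{1/2}r_n$.

If $t$ is a multiple of $2^{-q}$, the Haar expansion of $1_{[0,t]}-t$ has at most $q$ nonzero coefficients, each bounded by $1$. Thus $n^{1/2}X_n(t)=\langle u_t,\xi\rangle$ with $|u_t|\le q^{1/2}$. Using conditional laws, attach the sample to $\xi$ and the process $Z_n$ to $\zeta$, so that $n^{1/2}Z_n(t)=\langle u_t,\zeta\rangle$ on this grid. Then $\|X_n(t)-Z_n(t)\|_p\le Cr_n$ on the grid. By Markov's inequality, the largest grid error exceeds $eCr_n$ with probability at most $2^qe^{-p}\le n^{-2}/2$.

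For $t$ between adjacent grid points $t'<t''$, monotonicity of $\mathbb G_n$ gives
$$X_n(t')-n^{-3/2}\le X_n(t)\le X_n(t'')+n^{-3/2}.$$
Together with (2.13), this proves (1.1). □

**Proof of Theorem 2.** (i) The quantity $|Y_n(t)+X_n(\mathbb G_n^{-1}(t))|$ is at most the largest jump of $X_n$. As $Z_n$ is continuous, that jump is at most $2\rho(X_n,Z_n)$. Also $|\mathbb G_n^{-1}(t)-t|\le n^{-1/2}\rho(X_n,0)$. Hence
$$\rho(Y_n,-Z_n)\le3\rho(X_n,Z_n)+\operatorname{osc}_n\big(n^{-1/2}\rho(X_n,0)\big),$$
and $\rho(X_n,0)=O_p(1)$. Fix $M\ge1$. By (2.2), the increments of $Z_n$ between grid points at distance at most $2Mn^{-1/2}$ have variance at most $CM\ell n^{-1/2}$. There are at most $Cn^4$ of them. A union bound and (2.13) give $\operatorname{osc}_n(Mn^{-1/2})=O_p(n^{-1/4}\ell)$.

(ii) By (2.2), normality and Kolmogorov's criterion, the $Z_n$ are tight in $C[0,1]$. Mean zero normal vectors converge in law exactly when their covariances converge, and the limit is then mean zero normal. So the assertions hold for $(Z_n,-Z_n)$. They transfer to $(X_n,Y_n)$ by Theorem 1 and part (i). □

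**Proof of Theorem 3.** (i) Put $\lambda=d^2$ and form $d$ independent blocks of $2\lambda$ rv's. In block $i$, the first $\lambda$ are independent and uniform on $(i-1,i)$. Give each the sign $+1$ or $-1$ according as it falls in the left or right half of that interval, and let $x_i$ be the average sign. Given these, the other $\lambda$ are independent. Each is uniform on $(-2,-1)$ with probability $x_i^2$, and otherwise uniform on $(-1,0)$.

We first verify (LY). The transform $Ee^{N(f)}$ factors over the blocks. For a small absolute $\delta$, each factor is a nonzero constant times
$$\mathcal E[(1+\theta x_i)^\lambda(1-\theta x_i)^\lambda],\qquad|\theta|\le1/20.$$
Here $\mathcal E$ is integration against a complex product measure of total mass one, under which each sign has mean of modulus at most one.

Expand the product, choosing from each of the $2\lambda$ factors either $1$ or a single sign with coefficient $\pm\theta/\lambda$. The result is a sum over families of disjoint sets. Each set consists of one sign and some $j\ge1$ factors, and has weight of modulus at most $(|\theta|/\lambda)^j$. The sum in the polymer criterion is at most $e(e^{2e|\theta|}-1)<1$ for a sign, and at most $e^2|\theta|e^{2e|\theta|}<1$ for a factor. So (LY) holds.

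Let $g=(dx_1,\dots,dx_d)$, and let $\nu_i$ be the number of rv's of block $i$ in $(-2,-1)$. Then $Eg_i^2=1$ and $E[\nu_i\mid x_i]=g_i^2$. The independent pairs $(g_i^2,\nu_i)$ have bounded third moments, and their covariance matrix tends to $\left(\begin{smallmatrix}2&2\\2&3\end{smallmatrix}\right)$. Put $U=d^{-1/2}\sum(\nu_i-1)$. By Lyapunov's theorem, $(|g|-d^{1/2},U)$ converges in law to a centred normal pair with covariance $1$.

Both $dg_i$ and $d^{1/2}U$ are linear combinations of values of $n^{1/2}X_n$, with coefficients of total modulus at most $4$. Define $g'$ and $U'$ by the same formulas from $Z_n'$. If $n^{1/3}\rho(X_n,Z_n')\to_p0$, then $n^{1/2}\rho(X_n,Z_n')=o_p(d^{1/2})$, so $|g-g'|+|U-U'|\to_p0$. But $Z_n'$ and $-Z_n'$ have the same law, and hence so do $(|g'|,U')$ and $(|g'|,-U')$. This forces the limiting covariance to be $0$, a contradiction.

(ii) Take $3n/4$ rv's uniform on $[0,\frac12]\cup[\frac34,1]$, and one uniform on each interval $((j-1)/n,j/n]$ with $n/2<j\le3n/4$, all independent. Then $\bar F$ is uniform. With $r=\lfloor n^{1/2}\rfloor$ and order statistics $\beta_{(j)}$, put
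$$D_n=n^{1/4}[Y_n(\tfrac12+\tfrac rn)-Y_n(\tfrac12)]=n^{-1/4}[n(\beta_{(n/2+r)}-\beta_{(n/2)})-r].$$
The number $B$ of observations in $[0,\frac12]$ is binomial, with mean $n/2$ and variance $n/6$.

The event $n/4+r\le B<n/2$ has probability tending to $1/2$. On it both order statistics lie in $(\frac12,\frac34]$, and $|D_n|\le n^{-1/4}$.

The event $r\le B-n/2\le2r$ has a positive limiting probability. Given such a $B$, the difference of the two order statistics is half a Beta$(r,B+1-r)$ rv, so $D_n$ is asymptotically standard normal. In particular $D_n\not\to_p0$.

If $n^{1/4}\rho(Y_n,Z_n')\to_p0$, there are mean zero normal rv's $D_n'$ with $D_n-D_n'\to_p0$. The first event gives $\liminf P(|D_n'|\le\epsilon)\ge1/2$ for every $\epsilon>0$. Hence $\operatorname{Var}D_n'\to0$, a contradiction. □

**Proof of Proposition 1.** (a) If $\|f\|\le1$, each $Ee^{f(\beta_i)}$ has positive real part. A real tilt preserves independence and multiplies each marginal by a density at most $e^2$. So it multiplies each variance by at most $e^2$.

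(b) The generating polynomial is homogeneous and $\operatorname{Im}(ie^f)>0$, which gives (LY).

For (V), take a partition on whose cells $f$ and $g$ are constant. Replace each cell by $n$ sites, of which a uniformly random subset, of size equal to the cell count, is occupied. The generating polynomial $P$ of the indicators $x_l$ is homogeneous and multiaffine. By the Grace–Walsh–Szegő theorem it has no zeros in the product of upper half planes, and real tilts preserve this; see Borcea, Brändén and Liggett (2009).

Work under any real tilt, and fix a site with $0<p_l=Ex_l<1$. Write $P=z_lP_1+P_0$ and $\phi=P_0/P_1$. Both $\phi(z)$ and $1/\phi(1/z)$ are homogeneous of degree one, with nonnegative imaginary part on that product. Their Hessians at $\mathbf 1$ are nonpositive. Indeed, for real $v$ the map $\tau\mapsto\phi(\tau\mathbf 1+v)$ is a rational Pick function, so its coefficient $\frac12D^2\phi(\mathbf 1)[v,v]$ of $1/\tau$ at infinity is nonpositive. The same argument applies to the second function.

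For $\psi(\theta)=\log\phi(e^\theta)$ and $\pi=\nabla\psi(0)$, these facts give
$$\sum_j\pi_j=1,\qquad|D^2\psi(0)[v,v]|\le\sum_j\pi_jv_j^2-\Big(\sum_j\pi_jv_j\Big)^2.$$
A further tilt $\theta$ changes $p_l$ to $1/(1+e^{\psi(\theta)-\theta_l})$. Differentiating once gives $w_{lj}:=-\operatorname{Cov}(x_l,x_j)=p_l(1-p_l)\pi_j$ for $j\ne l$. Differentiating twice shows that the joint cumulant of $x_l,\langle v,x\rangle,\langle v,x\rangle$ has modulus at most $\sum_jw_{lj}(v_j-v_l)^2$. Since $\sum x_l$ is constant, these bounds sum over $l$ to $2\operatorname{Var}\langle v,x\rangle$. Hence
$$\Big|\frac d{dt}\operatorname{Var}_{tf}N(g)\Big|\le2\|f\|\operatorname{Var}_{tf}N(g),$$
and (V) follows.

(c) For small $\delta(h)$, $E[e^{f(\beta_i)}\mid\varepsilon_i]$ is a nonzero multiple of $e^{k_i\varepsilon_i}$ with $|k_i|\le h/2$. The theorem of Lee and Yang (1952) says that the partition function is nonzero when all fields have positive real part. This gives (LY).

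Write the partition function as $e^{h_i}A_++e^{-h_i}A_-$. The same theorem gives $A_+\ne0$ and $|A_-|\le|A_+|$. So the complex mean of $\varepsilon_i$ is bounded by $\coth\operatorname{Re}h_i$, and Cauchy's estimate yields $\sum_j|\operatorname{Cov}_f(\varepsilon_i,\varepsilon_j)|\le C$. Here constants depend on $h$ and $M$.

Let $u_i$ be the coefficient of $\varepsilon_i$ in $E[g(\beta_i)\mid\varepsilon_i]$, and $v_i$ the sum of the two conditional variances. A real tilt multiplies $v_i$ by at most $e^2$ and changes $u_i$ by at most $Cv_i^{1/2}$. Conditioning on the signs, we find
$$\operatorname{Var}_fN(g)\le C\sum(u_i^2+v_i),\qquad\operatorname{Var}N(g)\ge c\sum v_i+\operatorname{Var}\langle u,\varepsilon\rangle.$$
Put $D_i=\varepsilon_i-E[\varepsilon_i\mid\varepsilon_j,j\ne i]$. Then $c\le ED_i\varepsilon_i=ED_i^2\le1$. For $j\ne i$ we have $ED_i\varepsilon_j=0$, and $|ED_iD_j|\le c_{ij}$ because flipping $\varepsilon_i$ changes $D_j$ by at most $2c_{ij}$. Thus $\operatorname{Cov}(\langle u,\varepsilon\rangle,\langle u,D\rangle)\ge c|u|^2$ and $E\langle u,D\rangle^2\le C|u|^2$. By the Cauchy–Schwarz inequality $\operatorname{Var}\langle u,\varepsilon\rangle\ge c|u|^2$, which proves (V).

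(d) Expand $E\prod[1+(e^{f(\beta_i)}-1)]$ over subsets of the vertices. Each term factors over connected components, and a component of size $k$ has weight of modulus at most $(e^\delta-1)^k$. Identify a component with the set of its vertices and all edges that meet it; this set has at most $(D+1)k$ elements. The expansion is then a sum over families of disjoint sets. At most $(e(D+1))^k$ connected sets of size $k$ contain a given vertex, so the polymer criterion applies for small $\delta(D)$. □

## 3. Normal approximation of linear combinations of functions of order statistics for dependent arrays

Let $J$ be a Lipschitz function on $[0,1]$, and let $g$ be left continuous with finite total variation $\operatorname{TV}(g)$. Put
$$L_n=\sum_{i=1}^ng(\beta_{(i)})\int_{(i-1)/n}^{i/n}J(t)\,dt,\qquad\mu=\int_0^1g(t)J(t)\,dt.$$
With $g=h\circ\bar F^{-1}$, this is a linear combination of the values of $h$ at the order statistics of the $\alpha_i$. A single coupling approximates all such statistics at once.

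**Theorem 4.** *In either case of Theorem 1, with probability at least $1-2n^{-2}$, all such $J$ and $g$ satisfy*
$$\Big|n^{1/2}(L_n-\mu)+\int JZ_n\,dg\Big|\le Cr_n\,(\|J\|+\operatorname{Lip}J)\operatorname{TV}(g).$$
*The integral is normal, with mean zero and variance $\iint J(s)J(t)K_n(s,t)\,dg(s)\,dg(t)$.*

**Proof.** Let $\Psi(x)=\int_0^xJ$. We have $L_n=\int_0^1g(\mathbb G_n^{-1}(s))J(s)\,ds$, and $t<\mathbb G_n^{-1}(s)$ exactly when $\mathbb G_n(t)<s$. Fubini's theorem gives
$$L_n-\mu=-\int[\Psi(\mathbb G_n(t))-\Psi(t)]\,dg(t).$$
By Taylor's formula, the error in the theorem is at most
$$\operatorname{TV}(g)\big[\|J\|\,\rho(X_n,Z_n)+\tfrac12n^{-1/2}(\operatorname{Lip}J)\,\rho(X_n,0)^2\big].$$
Now apply (1.1) and (2.13). □
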